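# Principal angles between index spaces and the minimax estimation of average causal effect

Claude

*Autonomous unpublished manuscript*

**Abstract**: When the propensity score and the mean responses each follow a multiple index model, the index spaces stand at certain angles to one another. We show that these angles determine how well the average causal effect can be estimated. Let $\Lambda$ be the product of the sines of the principal angles between the propensity space and the nearer response space. With arbitrary measurable links, unknown indices and an unknown smooth covariate density, the minimax risk is $n^{-1/2}+\min\{1,1/(n\Lambda)\}$, up to an arbitrarily small power of $n$ in the second term. An iterated imputation estimator attains this rate without being told the indices or their number, and knowing them does not improve the exponent. For a trimmed effect, we find the boundary of root-$n$ estimability jointly in the angles and the smoothness of the links.

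## 1 Introduction

Adjustment for many covariates is often made tractable by assuming that the nuisance functions depend on a few linear combinations of them. Ghosh, Ma & de Luna (2018) use three such index models, one for the propensity score and one for each mean response, and leave the three index spaces unrelated. The spaces nevertheless have a relative position. This paper asks how the difficulty of estimating the average causal effect changes as the propensity space approaches a response space.

Work on dimension reduction for causal effects typically estimates the reduction and then smooths over it. Luo, Zhu & Ghosh (2017) do so for the responses and Liu, Ma & Wang (2018) for the propensity score, while Choi, Tang & Li (2026) use nonlinear reductions and Wang, Huang & Zhang (2026) use projection pursuit. These methods need nuisance functions that can be learned, and so does the general theory. Without smoothness, no estimator is uniformly consistent (Robins & Ritov 1997). Over Hölder classes in $p$ dimensions, the root-$n$ rate requires the two exponents to sum to at least $p/2$ (Robins et al. 2009), and any larger sum suffices (Liu et al. 2017). When only error bounds on the fits are available, their product cannot be beaten (Balakrishnan, Kennedy & Wasserman 2023, Bonvini et al. 2024), and the sharper bounds of Gu et al. (2026) still need a learnable response model. Closest to our question, D'Amour & Franks (2021) use the geometry of two indices under Gaussian covariates to improve overlap, and Zeng et al. (2024) show that a discrete confounder with $N$ levels costs $N/n$, up to logarithms. We know of no published minimax result in which the angles appear.

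In this paper we allow the links to be merely measurable, so that no nuisance function can be estimated uniformly consistently. We show that the covariates then act like a discrete confounder with $1/\Lambda$ levels. For two single indices at angle $\theta$, root-$n$ estimation survives down to $\theta\approx n^{-1/2}$, and consistency down to $\theta\approx n^{-1}$. The main difficulty is to reach these limits when the indices cannot be estimated. Our estimator sums a Neumann series, as higher order influence functions do (Robins et al. 2008), on separate subsamples as in Newey & Robins (2018). It selects a bandwidth matrix by pairwise comparisons, following Goldenshluger & Lepski (2009). Their auxiliary kernel is the convolution of two candidates. Ours is the sum minus the convolution, and we prove that the resulting iteration is stable and nearly unbiased as soon as one of the two candidates is right.

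## 2 Model and Principal Angles

We observe $n$ independent copies of $(X,T,Y)$, where $X\in\mathbb R^p$ has density $f$, $T$ is binary and $Y=TY_1+(1-T)Y_0$. Treatment assignment is strongly ignorable, and the target is $D=E(Y_1-Y_0)$. Write $e(x)=\mathrm{pr}(T=1\mid X=x)$ and $m_t(x)=E(Y_t\mid X=x)$. The index models are
$$
e(x)=\bar e(\alpha^{\rm T}x),\qquad m_t(x)=\bar m_t(\beta_t^{\rm T}x),\quad t=0,1,\tag{1}
$$
with unknown Borel links. The column spaces $\mathcal A,\mathcal B_0,\mathcal B_1$ of $\alpha,\beta_0,\beta_1$ are unknown and may have any dimensions from $1$ to $p$.

Fix $t$ and let $d=\min(\dim\mathcal A,\dim\mathcal B_t)$. There are orthonormal bases $(a_i)$ of $\mathcal A$ and $(b_i)$ of $\mathcal B_t$ with $a_i^{\rm T}b_j=0$ for $i\ne j$ and $a_i^{\rm T}b_i=\cos\theta_{ti}$ for $i\le d$. The $\theta_{ti}\in[0,\pi/2]$ are the principal angles. For $0\le\delta\le1$, define
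$$
\Lambda(\delta)=\min_{t=0,1}\prod_i\max(\sin\theta_{ti},\delta),\qquad \Lambda=\Lambda(0).
$$
If $X\sim N(0,I_p)$, the cosines are the canonical correlations of $\alpha^{\rm T}X$ and $\beta_t^{\rm T}X$. For the minimizing $t$, $\Lambda^2$ is then their Wilks' lambda and $-\log\Lambda$ is their mutual information.

To see why $\Lambda$ should matter, take two standard normal indices $U$ and $V$ at angle $\theta$, driving treatment and response respectively. Given $V$, the index $U$ still has standard deviation $\sin\theta$. Hence $\mathrm{pr}(T=1\mid V)$ is smooth on that scale however rough $\bar e$ is, and somewhat narrower strata of $V$ are nearly free of confounding. With several indices, this suggests about $1/\Lambda$ strata. The heuristic does not give an estimator, because a link may oscillate too fast for its index to be detected.

We also consider the trimmed effect $D_\omega=E\{\omega(X)(Y_1-Y_0)\}$. Here $\omega$ is a known, infinitely differentiable, compactly supported function with values in $[0,1]$, not identically zero.

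## 3 Average Causal Effect: Estimator and Properties

Fix $0<\epsilon<1/4$, put $\gamma=\epsilon/4$, and take an integer $\nu\ge p/\gamma$. The estimator also uses the constants $c_0$ and $M$ of Conditions C1 and C2 below.

### 3.1 The Kernels

Let $\kappa_0=1-c_0/2$ and choose $\tau>0$ with $\kappa_1=(1+\tau)^2\kappa_0<1$. Let $K$ be an even, infinitely differentiable kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\nu-1$. For invertible $p\times p$ matrices $H,H'$, put
$$
K_H(x)=|\det H|^{-1}\prod_{i=1}^pK\{(H^{-1}x)_i\},\qquad G_{H,H'}=K_H+K_{H'}-K_H*K_{H'}.
$$
We require that $\|K_H\|_1\le1+\tau$ and that the Fourier transform of $K_H$ be at least $-\tau$.

Such a kernel exists. Start from a smooth even probability density on $[-\eta,\eta]$ with nonnegative Fourier transform, and correct its moments by adding an even polynomial times a fixed even bump. The correction has $L^1$ norm $O(\eta^2)$, so a small $\eta$ suffices.

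### 3.2 The Iterated Imputation Estimator

The following steps estimate $E\{\omega(X)Y_1\}$, with $\omega\equiv1$ when the target is $D$.

**Step 1.** Let $\chi\ge0$ be infinitely differentiable and supported in $[-1,1]^p$, with integer translates summing to one. Put $r_z=r_0(1+|z|)^{-M}$. For $z,z'\in\mathbb Z^p$, form
$$
Q=r_z(z'+[-2,2]^p),\qquad \zeta_Q(x)=\omega(x)\chi(x-z)\chi(x/r_z-z').
$$
Cubes are indexed by $(z,z')$, and we keep those with $\zeta_Q\not\equiv0$, so that $\sum_Q\zeta_Q=\omega$. Take $r_0\le1/4$ so small that, under C2, $\log f$ varies by at most $\log(3/2)$ on each cube. Let $n_Q$ count the observations in $Q$.

**Step 2.** For each cube, translate and rescale so that $Q=[-1/2,1/2]^p$. Let $k=n_Q$, $J=\lceil\log^2k\rceil$ and $h=k^{-\gamma/p}$. Split its observations into blocks $l=1,\dots,J$ of sizes $k_l=\lfloor k/(J-l+2)^2\rfloor$, and a block $0$ holding the remaining $k_0\ge k/3$. Let $P_l$ denote the average over block $l$. Let $\mathcal H_k$ consist of the matrices with entries in $k^{-4}\mathbb Z$, columns of length at most $2h$, and $|\det H|\ge k^{-1+\gamma}$.

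**Step 3.** For $H,H'\in\mathcal H_k$ and $G=G_{H,H'}$, start from $\hat\mu_0=0$ and compute
$$
\hat\mu_l(x)=\int_QG(x-y)\hat\mu_{l-1}(y)\,dy+P_l\big[G(x-X)T\{Y-\hat\mu_{l-1}(X)\}\big],\qquad l=1,\dots,J.
$$
Form the imputation estimate $\hat\psi(H,H')=P_0(\zeta_Q\hat\mu_J)$.

**Step 4.** Let $\hat H$ minimize $\max_{H'}\hat\psi(H,H')-\min_{H'}\hat\psi(H,H')$. Truncate $\hat\psi(\hat H,\hat H)$ to $[-2,2]$, and average the result over all orderings of the $k$ observations to obtain $\hat\psi_Q$. If $k\le1$, or if a block or $\mathcal H_k$ is empty, set $\hat\psi_Q=0$.

**Step 5.** Return $\sum_Q(n_Q/n)\hat\psi_Q$.

Repeating the steps with $1-T$ in place of $T$ and subtracting gives $\hat D$, or $\hat D_\omega$.

### 3.3 Asymptotic properties of the estimator

We use the following conditions.

**C1** $|Y_0|,|Y_1|\le1$ and $c_0\le e\le1-c_0$, where $0<c_0<1/2$.

**C2** $0<f(x)\le M\exp(-|x|/M)$, and the partial derivatives of $\log f$ of orders $1,\dots,\nu$ are continuous and bounded in absolute value by $M(1+|x|)^M$. Here $M\ge2$.

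**C3** The function $e$ lies in the Hölder ball of exponent $s_e\ge0$ and radius $M$, and $m_0,m_1$ lie in that of exponent $s_m\ge0$, where $\lceil s_e\rceil+\lceil s_m\rceil\le\nu$. Exponent zero means no restriction.

Condition C2 is nonparametric, and it holds for $N(0,I_p)$. Condition C3 is used only in Theorem 3.4. Constants $c,C>0$, and the meaning of "large $n$", depend only on $p$, the fixed choices above and the constants in the conditions. In particular, the index spaces may change with $n$.

**Theorem 3.1.** *Under (1), C1 and C2,*
$$
E|\hat D-D|\le C\left[n^{-1/2}+\min\left\{1,\frac{n^{\epsilon}}{n\Lambda}\right\}\right].
$$

**Theorem 3.2.** *For any spaces $\mathcal A,\mathcal B_0,\mathcal B_1$, let $\mathcal P$ be the set of laws with $X\sim N(0,I_p)$ that satisfy C1 and satisfy (1) with these spaces. For large $n$,*
$$
\inf_{\tilde D}\sup_{\mathcal P}E|\tilde D-D|\ge c\left[n^{-1/2}+\min\left\{1,\frac{n^{-\epsilon}}{n\Lambda}\right\}\right].
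$$

The estimators in Theorem 3.2 may use the spaces and the density. Thus ignorance of both costs at most an arbitrarily small power of $n$, and the angles enter only through the product of their sines.

In the root-$n$ range, $\hat D$ behaves like the augmented inverse probability weighting estimator with the true nuisance functions. Let
$$
\phi=m_1(X)-m_0(X)+\frac{T\{Y-m_1(X)\}}{e(X)}-\frac{(1-T)\{Y-m_0(X)\}}{1-e(X)}.
$$
Its variance is the nonparametric efficiency bound of Hahn (1998).

**Theorem 3.3.** *Let $\mathcal K$ be a set of functions that is relatively compact in $L^2$ on every bounded set. Uniformly over laws satisfying (1), C1, C2, $e,m_0,m_1\in\mathcal K$ and $\Lambda\ge n^{-1/2+\epsilon}$,*
$$
\sqrt n\,E\Big|\hat D-n^{-1}\sum_{i=1}^n\phi_i\Big|\to0 .
$$
*In particular, $\sqrt n(\hat D-D)\to N\{0,\mathrm{var}(\phi)\}$ in distribution at every fixed law satisfying (1), C1, C2 and $\Lambda>0$. At a fixed law satisfying only C1 and C2, $\hat D$ is consistent.*

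For the trimmed effect we can say how angles and smoothness substitute for each other.

**Theorem 3.4.** *Let $s=s_e+s_m$ and $\delta_n=n^{-1/(2s)}$, with $\delta_n=0$ if $s=0$.*

*(i) If $\Lambda(\delta_n)\ge n^{-1+\epsilon}$, then $E|\hat D_\omega-D_\omega|\le Cn^{-1/2}$ under (1) and C1–C3.*

*(ii) If $\Lambda(\delta_n)\le n^{-1-\epsilon}$ and $n$ is large, the minimax risk for $D_\omega$ over the laws in $\mathcal P$ satisfying C3 is at least $cn^{-1/2+c}$. If $s=0$, it is at least $c$.*

If the sines are $n^{-x_i}$ in both arms, the boundary is
$$
\sum_i\min\{x_i,1/(2s)\}=1 .
$$
With $p$ zero angles this is the classical $s=p/2$. With $s=0$, the trimmed effect passes directly from root-$n$ estimable to not consistently estimable at $\Lambda\approx1/n$. The intermediate rates for $D$ are therefore produced by the covariate tails.

Finally, some regularity of the joint density is needed, even for orthogonal indices.

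**Theorem 3.5.** *Let $p=2$, let $e$ depend only on $x_1$, and let $m_0,m_1$ depend only on $x_2$. Assume C1, and in place of C2 assume only that $1/2\le f/\varphi\le3/2$, where $\varphi$ is the $N(0,I_2)$ density. Then the minimax risk for $D$ is at least $(1-2c_0)/4$ for every $n$.*

## 4 Discussion

Index models are usually adopted to make the nuisance functions easier to fit. The results above show a second benefit, which requires no accurate fit: separation between the index spaces limits the resolution at which confounding can occur. For Gaussian covariates, root-$n$ estimation is possible until the mutual information between the indices reaches about $\frac12\log n$, and consistent estimation until it reaches about $\log n$.

The bounds identify exponents and leave factors $n^{o(1)}$ open. The number of derivatives required of $f$ grows as $\epsilon$ decreases and has not been optimized, and discrete covariates are not covered. The estimator searches a very large grid. It is meant to establish what is attainable, and we make no claim about its numerical performance.

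## Appendix

### A.1 Proof of Stability of the Iteration

By symmetry we treat the arm $t=1$ and drop that subscript. For each $z$, Step 1 produces at most $Cr_z^{-p}$ cubes, each of probability at most $\pi_Q=C\exp(-|z|/M)$. Hence
$$
\sum_Q\pi_Q^a<\infty\quad\text{for every }a>0.\tag{2}
$$

In A.1–A.3 we fix a cube, condition on $n_Q=k$ with $k$ large, and use the rescaled coordinates. Rescaling preserves (1), the angles and C3. The observations in the cube are independent with a common law $P$, whose covariate density $g$ lies in $[1/2,3/2]$ on $Q$. The function $\zeta=\zeta_Q$ is supported in $[-1/4,1/4]^p$. On $Q$, both $g$ and $\zeta$ have derivatives up to order $\nu$ bounded by $C$. The local target is $\psi_Q=\int\zeta gm$.

Put $q=1-ge$ on $Q$, and $q=g=0$ elsewhere, so that $|q|\le\kappa_0$. The letter $q$ also denotes multiplication by $q$. Let $S_H$ and $S$ denote convolution with $K_H$ and $G_{H,H'}$. These operators are self-adjoint, and
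$$
I-S=(I-S_H)(I-S_{H'}).\tag{3}
$$
The operator $Sq$ need not be a contraction on $L^\infty$, but its powers still decay.

**Lemma A.1.** *Let $\kappa=(1+\kappa_1)/2$. For all invertible $H,H'$ and all $|q|\le\kappa_0$,*
$$
\|Sq\|_{2\to2}\le\kappa_1,\qquad \|(Sq)^j\|_{\infty\to\infty}+\|(qS)^j\|_{\infty\to\infty}\le C\kappa^j .
$$

*Proof.* The Fourier transforms of $K_H$ and $K_{H'}$ take values in $[-\tau,1+\tau]$. By (3), $\|S\|_{2\to2}\le(1+\tau)^2$, which gives the first claim.

Write $Z=Sq=Z_1+Z_2-Z_3$, where $Z_1=S_Hq$, $Z_2=S_{H'}q$ and $Z_3=S_HS_{H'}q$. The operators $Z_1,Z_2$ have norm at most $\kappa_1$ on $L^\infty$. Grouping the terms of $Z^j$ by their initial run gives
$$
Z^j=Z_1^j+Z_2^j-Z_3Z^{j-1}+\sum_{a=1}^{j-1}\{Z_1^a(Z_2-Z_3)+Z_2^a(Z_1-Z_3)\}Z^{j-a-1}.\tag{4}
$$

Let $\Sigma=HH^{\rm T}+H'H'^{\rm T}$ and $W=\{x:x^{\rm T}\Sigma^{-1}x\le p\}$. Both $K_H$ and $K_{H'}$ are supported in $W$. Since $|K_H|$ is at most $C$ times the $N(0,HH^{\rm T})$ density, and likewise for $H'$, we have $|K_H|*|K_{H'}|\le C(\det\Sigma)^{-1/2}\le C/|W|$. So each
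$$
Z_*\in\{Z_3,\ Z_1Z_2,\ Z_1Z_3,\ Z_2Z_1,\ Z_2Z_3\}
$$
satisfies $|Z_*v(x)|\le C|W|^{-1}\int_{x+3W}|v|$.

On $x+3W$, the function $Z^iv$ depends only on the restriction of $v$ to $x+(2i+3)W$. The Cauchy–Schwarz inequality and the first claim give
$$
|Z_*Z^iv(x)|\le C|W|^{-1/2}\kappa_1^i\|v1_{x+(2i+3)W}\|_2\le C(i+1)^{p/2}\kappa_1^i\|v\|_\infty .
$$
Inserting this in (4) bounds $\|Z^j\|_{\infty\to\infty}$ by $C(j+1)^{p/2+1}\kappa_1^j\le C\kappa^j$. Finally, $(qS)^j=q(Sq)^{j-1}S$. ∎

### A.2 Proof of the Bias Bound

The population version of Step 3 is
$$
\mu_l=S(q\mu_{l-1}+gem)=\sum_{j<l}(Sq)^jS(gem),\qquad \psi(H,H')=\int\zeta g\mu_J .
$$
Put $u_j=(qS)^j(\zeta g)$ and $w_j=Su_j$. By Lemma A.1, $\|\mu_l\|_\infty\le C$ and $\|u_j\|_\infty+\|w_j\|_\infty\le C\kappa^j$. Because $Jh\to0$, the functions $u_j,w_j$ with $j\le J$ are supported in $[-1/3,1/3]^p$.

We have $\psi(H,H')=\sum_{j<J}\int gemw_j$ and $gew_j=Su_j-u_{j+1}$. Summing over $j$ gives
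$$
\psi(H,H')-\psi_Q=-\sum_{j<J}\int u_j(I-S)m-\int u_Jm .\tag{5}
$$

**Lemma A.2.** *If $\Lambda(\delta)\ge k^{-1+3\gamma}$, there is $H^\circ\in\mathcal H_k$ with*
$$
\max_{H'\in\mathcal H_k}|\psi(H^\circ,H')-\psi_Q|\le C(k^{-1}+\delta^s).
$$
*For $\delta>0$ this assumes C3. For $\delta=0$ it does not, and $\delta^s$ is read as zero.*

*Proof.* Complete $(b_i)$ to an orthonormal basis of $\mathbb R^p$, and set $\theta_i=\pi/2$ for $i>d$. Let $H_*$ have columns $v_i=h\max(\sin\theta_i,\delta)b_i$. Then $|\det H_*|\ge k^{-1+2\gamma}$ and $\|H_*^{-1}\|\le k$. Rounding its entries gives $H^\circ\in\mathcal H_k$ with $\|H_*^{-1}H^\circ-I\|\le Ck^{-3}$, and hence $\|K_{H^\circ}-K_{H_*}\|_1\le Ck^{-3}$.

Fix $H'$, form $u_j$ from $(H^\circ,H')$, and put
$$
\tilde m=(I-S_{H'})m,\qquad F_j(y)=\int u_j(x)\tilde m(x+y)\,dx .
$$
By (3) and (5), the absolute bias is at most $Ck^{-1}+\sum_{j<J}\|F_j-K_{H_*}*F_j\|_\infty$.

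Convolution with $K_{H_*}$ is the composition of the $p$ bounded operators $F\mapsto\int K(z)F(\cdot+zv_i)\,dz$. By Whitney (1957), a continuous function on an interval is uniformly approximated by a polynomial of degree less than $\nu$, with error at most $C$ times the supremum of its $\nu$th differences. The kernel $K$ reproduces such polynomials. Writing $\Delta_yF=F(\cdot+y)-F$, we obtain
$$
\|F_j-K_{H_*}*F_j\|_\infty\le C\sum_{i=1}^p\sup_{|z|\le1}\|\Delta^\nu_{zv_i}F_j\|_\infty .\tag{6}
$$
A difference of $F_j$ may be placed on either factor of the integral defining it. Also $\tilde m$, and therefore $F_j$, is invariant under translations in $\mathcal B^\perp$. There are three cases.

(a) If $b_i\in\mathcal B^\perp$, the $i$th term of (6) vanishes.

(b) Suppose $b_i\in\mathcal B$ and $\sin\theta_i\ge\delta$. The projection of $b_i$ on $\mathcal A^\perp$ has length $\sin\theta_i>0$, and its further projection on $\mathcal B$ is $\sin^2\theta_i\,b_i$. Hence $v_i$ equals $ho$ modulo $\mathcal B^\perp$, for a unit vector $o\in\mathcal A^\perp$. The $i$th term is therefore at most $Ch^\nu\|\partial_o^\nu u_j\|_1$.

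The function $e$ is constant along $o$, so $\partial_o^aq=-e\,\partial_o^ag$ is bounded inside $Q$ for $1\le a\le\nu$. Derivatives commute with $S$. By Leibniz's rule, $\partial_o^\nu u_j$ is a sum of $(j+1)^\nu$ expressions $qS\cdots qS(\zeta g)$, in each of which at most $\nu$ factors are differentiated. Each expression has at most $\nu+1$ undifferentiated runs, and Lemma A.1 applies to each run. The $i$th term is thus at most $Ch^\nu(j+1)^\nu\kappa^j$, and $h^\nu\le k^{-1}$.

(c) Suppose $\sin\theta_i<\delta$. Then $y=zv_i$ has length at most $h\delta$, and C3 gives $\|\Delta_y^{\lceil s_m\rceil}\tilde m\|_\infty\le C\delta^{s_m}$. We also have
$$
\|\Delta_{-y}^{\lceil s_e\rceil}u_j\|_1\le C(j+1)^{\nu}\kappa^j\delta^{s_e}.
$$
This is immediate for $s_e=0$. Otherwise, take $\lceil s_e\rceil-1$ derivatives in the direction of $y$ by Leibniz's rule, and then one difference. The difference telescopes into terms where one factor is differenced and those to its right are translated. The differenced factor is $O(|y|^{s_e-\lceil s_e\rceil+1})$ on the relevant support, and Lemma A.1 bounds the remaining runs. So the $i$th term of (6) is at most $C(j+1)^\nu\kappa^j\delta^s$.

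Summing over $j$ completes the proof. ∎

### A.3 Proof of the Stochastic Bound

Define
$$
L(H,H')=(P_0-P)(\zeta\mu_J)+\sum_{j<J}(P_{J-j}-P)\{w_jT(Y-\mu_{J-j-1})\},
$$
$$
L^\circ=(P_0-P)(\zeta m)+\sum_{j<J}P_{J-j}\{q^j\zeta gT(Y-m)\}.
$$
Maxima below run over the at most $k^C$ pairs in $\mathcal H_k^2$.

**Lemma A.3.** *There is an event $\Omega$ of probability at least $1-Ck^{-2}$ such that*
$$
E\{1_\Omega\max|\hat\psi-\psi-L|\}\le Ck^{-1/2-\gamma/4},\qquad E\max|L|\le Ck^{-1/2}.
$$
*For each cube, $E\max|L-L^\circ|=o(k^{-1/2})$ uniformly over laws satisfying C1, C2 and $e,m\in\mathcal K$.*

*Proof.* We use Lemma 19.33 of van der Vaart (1998). For a finite class $\mathcal F$ bounded by $C$, with $L^2(P)$ norms at most $\rho$, it states that
$$
E\max_{v\in\mathcal F}|(P_l-P)v|\le C\left\{\rho\sqrt{\frac{\log(1+|\mathcal F|)}{k_l}}+\frac{\log(1+|\mathcal F|)}{k_l}\right\}.\tag{7}
$$

*The remainder.* Let $\xi_l(x)=(P_l-P)[G(x-X)T\{Y-\hat\mu_{l-1}(X)\}]$. Then
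$$
\hat\mu_l-\mu_l=\sum_{i\le l}(Sq)^{l-i}\xi_i .\tag{8}
$$
Let $\Omega_l$ be the event that $\|\xi_i\|_\infty\le k^{-\gamma/3}$ for all $i\le l$ and all pairs. On $\Omega_l$, Lemma A.1 gives $\|\hat\mu_l-\mu_l\|_\infty\le Ck^{-\gamma/3}$.

Condition on blocks $1,\dots,l-1$, within $\Omega_{l-1}$. The summands of $\xi_l(x)$ have size and variance at most $Ck^{1-\gamma}$, and $k_l\ge ck/\log^4k$. Bernstein's inequality bounds the probability that $|\xi_l(x)|>k^{-\gamma/3}/2$ by $2\exp(-ck^{\gamma/3}/\log^4k)$. The function $\xi_l$ has bounded support and Lipschitz constant at most $k^C$. A union bound over a grid of polynomial size, the pairs and $l$ shows that $\Omega=\Omega_J$ has the stated probability.

Integrating (8) against $\zeta g$ shows that $\hat\psi-\psi$ is exactly $L$ with each $\mu_l$ replaced by $\hat\mu_l$. The difference from $L$ has $J+1$ terms. Apply (7) to each, conditionally on the blocks that determine its $\hat\mu_l$ and within $\Omega_l$, with $\rho=Ck^{-\gamma/3}$. This proves the first bound.

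*The linear term.* The Fourier transform of $K_H$ is a product of $p$ functions, each a fixed function of bounded variation applied to a linear form. By Nolan & Pollard (1987, Lemma 22), such functions form a class with $L^2$ covering numbers at most $(C/\eta)^C$ at radius $\eta\le1$, uniformly over probability measures. Sums and products of uniformly bounded classes retain this property. By Plancherel's theorem, for each $v\in L^2$ the set of all $Sv$ is therefore covered by $(C/\eta)^C$ balls of radius $\eta\|v\|_2$, with centers in the set.

Apply this repeatedly, at each stage to $q$ times each center from the previous stage. Since $\|Sq\|_{2\to2}\le\kappa_1$, for $\|v\|_2\le C$ the set of all $(Sq)^jSv$ is covered by $(C/\eta)^{C(j+1)}$ balls of radius $C\eta$. Terms with $j>C\log(2/\eta)$ have total norm at most $\eta$. Hence the families $\{w_j\}$ and $\{\mu_l\}$, indexed by the pair $(H,H')$, have log covering numbers at most $C\log^3(2/\eta)$, uniformly in $j$ and $l$. All these functions are uniformly bounded, so the same holds in $L^2(P)$ for each class appearing in $L$.

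If such a class has $L^2(P)$ norms at most $\rho\le C$, dyadic chaining with (7) down to radius $1/k$ gives
$$
E\max|(P_l-P)v|\le C\sqrt{\rho/k_l}+C(\log^2k)/k_l .\tag{9}
$$
The $j$th class in the sum has $\rho\le C\kappa^j$, and $k_{J-j}\ge ck/(j+2)^2$. Summing (9) proves the second bound. The last terms in (9) contribute only $O(k^{-1}\log^8k)$.

*The limit.* The kernels $G$ have integral one, bounded $L^1$ norm and supports shrinking to zero. Thus $S\to I$ uniformly over pairs and over compact subsets of $L^2$. The densities $g$ form a relatively compact set, and so do the functions $q^j\zeta g$ and $q^jgem$ for each $j$. Since $\sum_jq^jgem=m$ on $Q$, for each fixed $j$ we get, uniformly,
$$
\|w_j-q^j\zeta g\|_2\to0,\qquad\|\mu_{J-j}-m1_Q\|_2\to0 .
$$
Subtracting its limit from a class leaves the covering numbers unchanged. The new radius tends to zero and remains at most $C\kappa^j$. The last claim follows from (9) and dominated convergence in $j$. ∎

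### A.4 Proof of Properties of the Estimator

The array $\hat\psi(H,H')$ is symmetric, and its row $\hat H$ has the smallest range. Passing through the entry $(\hat H,H^\circ)$ gives, for every $H^\circ\in\mathcal H_k$ and every real $a$,
$$
|\hat\psi(\hat H,\hat H)-a|\le3\max_{H'}|\hat\psi(H^\circ,H')-a| .\tag{10}
$$
Take $a=\psi_Q$. Truncation cannot increase the error and bounds it by 3. Averaging over orderings cannot increase its mean. Lemmas A.2 and A.3 then give, for all $k\ge1$,
$$
E(|\hat\psi_Q-\psi_Q|\mid n_Q=k)\le C(k^{-1/2}+\delta^s)+3\cdot1\{\Lambda(\delta)<k^{-1+3\gamma}\}.\tag{11}
$$
The error of Step 5 is
$$
\sum_Q\frac{n_Q}{n}(\hat\psi_Q-\psi_Q)+\sum_Q\Big\{\frac{n_Q}{n}-\mathrm{pr}(X\in Q)\Big\}\psi_Q .
$$

*Proof of Theorem 3.1.* Take $\delta=0$ and $k_*=\Lambda^{-1/(1-3\gamma)}$. By (11), the mean absolute error is at most
$$
C\sum_Q\left\{\sqrt{\pi_Q/n}+\min(\pi_Q,k_*/n)\right\}.
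$$
The minimum is at most $\pi_Q$. It is also at most $\pi_Q^{3\gamma}(k_*/n)^{1-3\gamma}=\pi_Q^{3\gamma}n^{3\gamma}/(n\Lambda)$. Now use (2) and $3\gamma<\epsilon$. ∎

*Proof of Theorem 3.3.* Use (10) with $a=\psi_Q+L^\circ$. Truncation adds an error of at most $(|L^\circ|-1)_+\le(L^\circ)^2$, which has mean $O(1/k)$. Averaged over orderings, $\psi_Q+L^\circ$ becomes the mean over the $k$ observations of
$$
\zeta\{m+(1-q^J)T(Y-m)/e\}.
$$
Consequently $\hat\psi_Q$ differs from the mean of $\zeta\{m+T(Y-m)/e\}$ by at most $\eta_Q(k)k^{-1/2}+C1\{k<k_*\}$ in $L^1$. Here $\eta_Q\le C$ and $\eta_Q(k)\to0$, uniformly over the laws considered.

Multiply by $n_Q/\sqrt n$, take expectations and sum over cubes. As above, the indicators contribute at most $Cn^{3\gamma-1/2}/\Lambda\le Cn^{-\gamma}$. Each term $E\{\eta_Q(n_Q)\sqrt{n_Q/n}\}$ tends to zero uniformly and is at most $C\sqrt{\pi_Q}$. By (2) their sum tends to zero. Since $\sum_Q\zeta_Q=1$, the expansion follows.

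At a fixed law satisfying only C1 and C2, (5) bounds the bias by $C\|(I-S)m\|_{L^2(Q)}+C\kappa^J$, which tends to zero uniformly over pairs. Consistency follows from Lemma A.3 and dominated convergence over cubes. ∎

*Proof of Theorem 3.4(i).* There are finitely many cubes. By C2, a fixed ball has probability at least $1/2$, and the bound on $\nabla\log f$ then gives $f\ge c$ on these cubes. Except with exponentially small probability, every $n_Q$ is at least $cn$. For large $n$, the indicator in (11) with $\delta=\delta_n$ then vanishes, and $\delta_n^s\le n^{-1/2}$. ∎

### A.5 Proof of the Lower Bounds

By symmetry, suppose the minimum defining $\Lambda$, or $\Lambda(\delta_n)$, is attained at $t=1$. Set $Y_0=0$, and let $Y_1\in\{-1,1\}$ have conditional mean $m$.

We use a standard reduction. Suppose that two priors give mixture laws of the sample at total variation distance $o(1)$. Suppose also that, with probability $1-o(1)$, the target is at least $r$ under one prior and at most $-r$ under the other. The sign of an estimator is a test between the mixtures, so the minimax risk is at least $r/3$ for large $n$.

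*Boxes.* Take $\lambda_j\in(0,1]$ with $\lambda_j\ge\sin\theta_j$ for $j\le d$, and with product $\lambda\le n^{-1/2}$. Fix a constant $\rho_0\in(0,1]$. For large $n$, the set $\mathcal I=\{j:3\lambda_j\log n\le\rho_0\}$ is nonempty. Put $U=(a_j^{\rm T}X)_{j\in\mathcal I}$ and $V=(b_j^{\rm T}X)_{j\in\mathcal I}$. Both are standard normal vectors.

Take a cube of side $\rho_0$ in $\mathbb R^{\mathcal I}$, and cut its $j$th side into $\lfloor\rho_0/(3\lambda_j\log n)\rfloor$ equal parts. This gives $N\ge c/(\lambda\log^pn)$ boxes $R_z$. Let $R'_z$ and $R''_z$ be the concentric boxes scaled by $1/3$ and $2/3$.

Since $\mathrm{var}(U_j-V_j)=2(1-\cos\theta_j)\le2\lambda_j^2$, with probability $1-o(1)$ every observation has $|U_j-V_j|\le(\lambda_j\log n)/2$ for all $j\in\mathcal I$. On this event $\mathcal E$,
$$
V_i\in R'_z\ \Longrightarrow\ U_i\in R''_z,\qquad i=1,\dots,n.\tag{12}
$$

*Proof of Theorem 3.2.* The term $n^{-1/2}$ follows from the two laws with $e=1/2$ and $m=\pm cn^{-1/2}$. We may therefore assume $\Lambda\le n^{-1/2}$. Choose $\lambda=\max(\Lambda,n^{-1-\epsilon})$ and $\rho_0=1$, and put
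$$
\rho=n^{-1-\epsilon}/\lambda=\min\{1,n^{-\epsilon}/(n\Lambda)\}\ge n^{-3/4}.
$$
When the cube is centered at the origin, $\mathrm{pr}(V\in\bigcup R'_z)\ge c_1$ for a constant $c_1>0$. Slide the cube outwards until this probability equals $c_1\rho$. Its center then has norm $O(\sqrt{\log n})$, so the normal density varies over it by a factor $n^{o(1)}$. Hence
$$
\mathrm{pr}(U\in R_z)=\mathrm{pr}(V\in R_z)\le n^{o(1)}\rho/N\le n^{-1-\epsilon/2}.
$$
Fix an integer $\ell>2/\epsilon$. The probability that some box contains more than $\ell$ of the $U_i$ is at most $\sum_z\{n\,\mathrm{pr}(U\in R_z)\}^{\ell+1}\le n^{1-\epsilon\ell/2}=o(1)$.

We now match moments, as Zeng et al. (2024) do for discrete covariates. Take distinct $x_0,\dots,x_\ell\in[c_0,1-c_0]$ and solve the Vandermonde system $\sum t_i=1$, $\sum t_ix_i^a=0$ for $1\le a\le\ell$. Independently for each box, let $(e_z,\sigma_z)=(x_i,\mathrm{sign}\,t_i)$ with probability proportional to $|t_i|$. Then
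$$
E\sigma_z=c_2>0,\qquad E(\sigma_ze_z^a)=0,\quad 1\le a\le\ell .\tag{13}
$$
The two priors set $e=e_z$ on $\{U\in R_z\}$ and $m=\pm\sigma_z$ on $\{V\in R'_z\}$. Elsewhere $e=1/2$ and $m=0$. All these laws belong to $\mathcal P$.

Condition on covariates for which $\mathcal E$ holds and no box contains more than $\ell$ points. By (12) the likelihood factorizes over boxes, and box $z$ contributes
$$
\prod_{i:U_i\in R_z}(1-e_z)^{1-T_i}\left[\frac{e_z}{2}\{1\pm\sigma_zY_i1(V_i\in R'_z)\}\right]^{T_i}.
$$
Since $\sigma_z^2=1$, this equals $p_1(e_z)\pm\sigma_zp_2(e_z)$ for polynomials $p_1,p_2$ of degree at most $\ell$, with $p_2(0)=0$. By (13) its mean is the same under both priors. The two mixtures therefore coincide on an event of probability $1-o(1)$.

The target is $D=\pm\sum_z\sigma_z\mathrm{pr}(V\in R'_z)$. Its prior mean is $\pm c_1c_2\rho$, and its prior variance is at most $C\rho/n=o(\rho^2)$. The reduction gives risk at least $c\rho$. ∎

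*Proof of Theorem 3.4(ii).* The weight $\omega$ is bounded below by a positive constant on some ball. Center the cube at the value of $V$ at the center of that ball, and take $\rho_0$ small. Then $E\{\omega(X)1(V\in B)\}\ge c|B|$ for every measurable subset $B$ of the cube, and $\mathrm{pr}(U\in R_z)\le C/N$. If $s=0$, the preceding construction with $\lambda=n^{-1-\epsilon}$ and this cube gives a constant lower bound.

For $s>0$ we adapt the perturbations of Robins et al. (2009) to the boxes. Put
$$
\eta=\frac{\epsilon}{8(p+s)},\qquad \delta=\delta_nn^\eta,\qquad\lambda_j=\max(\sin\theta_j,\delta).
$$
Then $\lambda\le n^{-1-7\epsilon/8}$, so $N\ge n^{1+\epsilon/2}$ for large $n$. Let $\chi_z$ and $\tilde\chi_z$ be affine copies of two fixed nonzero smooth bumps with values in $[0,1]$. The first is supported inside $R_z$ and equals one on $R''_z$. The second is supported in $R'_z$. With independent fair signs $\sigma_z$, $h_e=c\delta^{s_e}$ and $h_m=c\delta^{s_m}$, set
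$$
e=\frac12\Big\{1+h_e\sum_z\sigma_z\chi_z(U)\Big\},\qquad m=\pm h_m\sum_z\frac{\sigma_z\tilde\chi_z(V)}{1+h_e\sigma_z}.
$$
Every side of a box is at least $\delta$, so C1 and C3 hold for small $c$.

Condition on covariates in $\mathcal E$. By (12), an observation with $U_i\in R_z$ has likelihood ratio
$$
1+\sigma_z\{h_e(2T_i-1)\chi_z(U_i)\pm h_mT_iY_i\tilde\chi_z(V_i)\}
$$
relative to $e=1/2$, $m=0$. For a box with $k_z$ observations, let $\mathcal L_\pm$ be the product of these ratios, averaged over $\sigma_z$. Then $\mathcal L_\pm\ge2^{-k_z}$. Only monomials odd in both $h_e$ and $h_m$ contribute to $\mathcal L_+-\mathcal L_-$, so
$$
|\mathcal L_+-\mathcal L_-|\le2h_eh_m3^{k_z}1(k_z\ge2).
$$
The conditional squared Hellinger distance between the mixtures is thus at most $h_e^2h_m^2\sum_z18^{k_z}1(k_z\ge2)$. The mean of this bound is at most $Ch_e^2h_m^2n^2/N\le Cn^{2s\eta-\epsilon/2}=o(1)$.

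Finally, $E\{\sigma_z/(1+h_e\sigma_z)\}=-h_e/(1-h_e^2)$. The prior means of $D_\omega$ therefore have opposite signs and size at least $ch_eh_m\ge cn^{-1/2+s\eta}$. The prior standard deviations are at most $CN^{-1/2}=o(n^{-1/2})$, so the reduction applies. ∎

*Proof of Theorem 3.5.* Divide the line into $N$ intervals of equal normal probability, and halve each in probability. Let $\xi$ take opposite values $\pm1$ on the two halves of each interval, with independent fair signs across intervals. Let $\xi'$ be an independent copy. With $a=1-2c_0$, put
$$
f=\varphi\{1+\xi(x_1)\xi'(x_2)/2\},\qquad e=\{1+a\xi(x_1)\}/2,\qquad m=\xi'(x_2).
$$
Both marginals of $f$ are standard normal, so $D=0$.

The prior means of $f$, $fe$ and $fem$ are $\varphi$, $\varphi/2$ and $a\varphi/4$. These agree with the single law $f=\varphi$, $e=1/2$, $m=a/2$, for which $D=a/2$. The mixture and this law have the same sample density whenever no two observations share an interval in either coordinate. Their total variation distance is therefore at most $n^2/N$, and every estimator has maximal risk at least $(a/4)(1-n^2/N)$. Letting $N\to\infty$ completes the proof. ∎
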